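# Multiband Unlimited Sensing Without Finite Differences:

Claude

*Autonomous unpublished manuscript*

## A Short Proof via One Annihilating Polynomial

**Abstract**

A finite-energy signal with $K$ known spectral bands can be recovered from modulo samples taken by a bank of delayed sub-Nyquist channels. Guo, Shtendel and Bhandari proved this for $K+h$ channels, where $h$ is the order of a finite difference that brings the signal below the folding threshold. We give a shorter proof that needs no finite differences, no shrinkage estimate and no rank condition. The channel spectra obey one linear recurrence, which first reveals the folds and then supplies the missing channels. The argument also shows that $K+1$ channels suffice at every amplitude. As in the original theorem, the samples are noiseless and available for all time, the sampling period is a multiple of the delay, and each channel runs at a rate no smaller than the width of one band. The delay must be less than half the Nyquist interval. No stability claim is made.

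**Keywords** Annihilating polynomial, modulo sampling, multiband, multi-coset sampling, unlimited sampling.

## 1 Introduction

Sampling below the Nyquist rate superimposes distinct frequencies, and a modulo converter identifies distinct amplitudes. This paper gives a short argument that undoes both effects for multiband signals.

**Multiband Sampling.** Fix $\Omega>0$, an even integer $K\geqslant 2$, and carriers with $\omega_{K-1-k}=-\omega_k$. Put

$$\Sigma=\bigcup_{k=0}^{K-1}[\omega_k-\Omega,\ \omega_k+\Omega],\qquad \Omega_g=\max_k|\omega_k|+\Omega. \tag{1}$$

Let $\mathtt{MB}_\Omega^K$ be the space of real, continuous functions $g\in\mathbf{L}_2(\mathbb R)$ whose Fourier transform vanishes outside $\Sigma$. This is the signal model of [1]. Its Landau rate [2] is $|\Sigma|/2\pi\leqslant K\Omega/\pi$. Without folding, multi-coset sampling approaches this rate [3, 4].

**The Unlimited Sensing Framework (USF).** In the USF [5], the signal is recorded through the map $\mathscr M_\lambda$, which sends $x\in\mathbb R$ to its representative modulo $2\lambda$ in $[-\lambda,\lambda)$. Values with $|x|<\lambda$ are left unchanged. Our main proof uses no other property of this map.

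**Motivation and Related Work.** Guo, Shtendel and Bhandari [1, Theorem 1] combined folding with multi-coset sampling. Theirs is the only proof of that theorem known to us. It shrinks the signal by repeated differencing, so every later step has to be carried out on the differenced signal. Table 1 compares that route with ours.

**Table 1.** Ingredients of the two proofs.

| Task | Proof in [1], equations (10)–(26) | Proof below, equations (5)–(7) |
|---|---|---|
| Channel spectra | Poisson summation, extended by induction to $h$-th differences | Poisson summation |
| Unfolding | Bernstein's inequality, a shrinkage induction, choice of $h$, non-linear filtering | One recurrence, whose coefficients are non-zero by Gauss–Lucas |
| Removing aliases | Spectral gap at zero, matrix factorization, Kruskal rank | The same recurrence |

Several of the ideas we use come from earlier work.

- For bandlimited signals, Bhandari & Krahmer [6] and Romanov & Ordentlich [7] exploited the fact that finite energy allows only finitely many folded samples. Romero & Shafkulovska [8] extended the resulting uniqueness theorem to separated sets whose density exceeds the Nyquist rate.
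- Reading the folds from an unoccupied frequency interval appears in Bhandari, Krahmer & Poskitt [9] and in Azar, Mulleti & Eldar [10]. Our unfolding step is a multi-channel version of the argument in [10].
- Recovery of finitely many lost samples from oversampled multi-channel data is studied in [11–13]. Del Prete [12] gives a sufficient condition in terms of linear independence over trigonometric polynomials, close in spirit to our use of (7).
- Annihilating polynomials go back to Prony and are standard in erasure decoding [14]. Shtendel & Bhandari [15] use powers of a filter with zeros at the carriers to shrink a multiband signal in a single channel.

The bandlimited arguments do not apply to each channel separately, because the aliased spectrum of a channel may have no unoccupied interval. We create such an interval by combining channels, and show that no channel drops out of the combination.

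**Contributions.**

1. **Proof.** We give a short, self-contained proof of the sampling theorem of [1], stated here as Corollary 1.
2. **Sampling criterion.** The same argument shows that, under the conditions (3), any aggregate rate above the Landau rate suffices at every amplitude (Theorem 1).

**Notation.** We write $\mathbb I_L=\{0,\dots,L-1\}$, $\jmath=\sqrt{-1}$ and $\widehat g(\omega)=\int g(t)e^{-\jmath\omega t}dt$. The symbol $|\Sigma|$ denotes Lebesgue measure. Fourier series converge in $\mathbf L_2$ on bounded intervals, and identities in $\omega$ hold almost everywhere.

## 2 Exact Multiband Recovery via One Recurrence

**Sampling Architecture.** Let $T=PT_d$ with $T_d>0$ and $P\in\mathbb Z^+$, and put $t_n^l=nT+lT_d$ for all integers $n,l$. The $L$ channels record

$$y_n^l=\mathscr M_\lambda\big(g(t_n^l)\big),\qquad n\in\mathbb Z,\quad l\in\mathbb I_L. \tag{2}$$

**Theorem 1.** *Let $g\in\mathtt{MB}_\Omega^K$ with $\Sigma$ known, and suppose that*

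$$\Omega_gT_d<\frac\pi2,\qquad \Omega T\leqslant\pi,\qquad L\geqslant K. \tag{3}$$

*Then $g$ can be perfectly reconstructed from the samples (2), whatever its amplitude, provided that*

$$\frac LT>\frac{|\Sigma|}{2\pi}. \tag{4}$$

*Given (3), condition (4) holds whenever $L\geqslant K+1$ or $\Omega T<\pi$.*

*Proof.* The last sentence follows from $|\Sigma|\leqslant2K\Omega$. For the rest, we derive a recurrence and use it twice.

**Recurrence Across Channels.** Let $\xi=e^{\jmath2\pi/P}$ and $\mathcal S_\omega=\{p\in\mathbb Z:\omega+2\pi p/T\in\Sigma\}$. This set is piecewise constant in $\omega$. Its size $m$ is at most $K$ almost everywhere, because no band is longer than $2\pi/T$. Poisson summation gives, for every $l\in\mathbb Z$,

$$G_l(\omega)\overset{\rm def}{=}T\sum_{n\in\mathbb Z}g(t_n^l)\,e^{-\jmath\omega t_n^l}=\sum_{p\in\mathcal S_\omega}\widehat g\Big(\omega+\frac{2\pi p}{T}\Big)\xi^{pl}. \tag{5}$$

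Indeed, the right side times $e^{\jmath\omega lT_d}$ is $2\pi/T$-periodic and locally square integrable, and Fourier inversion shows that its Fourier coefficients are $Tg(t_n^l)$. In particular, each channel is square summable.

Let $\mathsf Q(z)=\prod_{p\in\mathcal S_\omega}(z-\xi^p)=\sum_{i=0}^mq_iz^i$. Since $\mathsf Q(\xi^p)=0$ for $p\in\mathcal S_\omega$, equation (5) yields

$$\sum_{i=0}^m q_i\,G_{l+i}(\omega)=0,\qquad l\in\mathbb Z. \tag{6}$$

**Unfolding.** The mean of $m$ over a period is $T|\Sigma|/2\pi$. This is less than $L$ by (4), and it is at most $T\Omega_g/\pi<P$ by (3). Hence there is an open interval $J$ on which $\mathcal S_\omega$ is constant and $m<\min(L,P)$.

For $\omega\in J$, the zeros of $\mathsf Q$ lie in the half-plane $\operatorname{Re}(e^{\jmath\omega T_d}z)>0$, because $|\omega+2\pi p/T|\,T_d\leqslant\Omega_gT_d<\pi/2$. By the Gauss–Lucas theorem,¹ the zeros of $\mathsf Q',\dots,\mathsf Q^{(m-1)}$ lie there too. The origin does not, so $q_i=\mathsf Q^{(i)}(0)/i!\neq0$ for $0\leqslant i\leqslant m$.

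The residue $\varepsilon_n^l=g(t_n^l)-y_n^l$ vanishes when $|g(t_n^l)|<\lambda$, and hence for all but finitely many $n$. For $0\leqslant l<L-m$, equation (6) reads

$$\sum_{i=0}^m\sum_{n}q_i\,\varepsilon_n^{l+i}e^{-\jmath\omega t_n^{l+i}}=-\sum_{i=0}^m\sum_{n}q_i\,y_n^{l+i}e^{-\jmath\omega t_n^{l+i}},\qquad\omega\in J. \tag{7}$$

The right side is known. The left side is a finite sum of exponentials, whose frequencies $(nP+l+i)T_d$ are distinct because $m<P$. Such exponentials are linearly independent on $J$. Thus (7) determines every $q_i\varepsilon_n^{l+i}$, and therefore every $\varepsilon_n^{l+i}$. Varying $l$, we obtain $G_0,\dots,G_{L-1}$.

**Removing Aliases.** For almost every $\omega$ we have $m\leqslant K\leqslant L$ and $q_m=1$. So (6) produces $G_L,G_{L+1},\dots$ in turn. The functions $G_0,\dots,G_{P-1}$ give all samples of $g$ on $T_d\mathbb Z$. Since $\Omega_gT_d<\pi$, Shannon's interpolation formula returns $g$. □

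¹ The case needed takes one line. After a rotation, suppose all zeros $z_p$ of a non-constant polynomial $\mathsf Q$ have positive real part. If $\operatorname{Re}z\leqslant0$, then $\operatorname{Re}\big(\mathsf Q'(z)/\mathsf Q(z)\big)=\sum_p\operatorname{Re}\frac1{z-z_p}<0$, so $\mathsf Q'(z)\ne0$.

**Corollary 1** (Theorem 1 of [1]). *Let $g\in\mathtt{MB}_\Omega^K$ with $\Sigma$ known. Then $g$ can be perfectly reconstructed from (2) if*

$$\Omega_gT_d<1,\qquad P\leqslant\frac{\pi}{\Omega T_d},\qquad L\geqslant K+h,\qquad h=\max\left(0,\left\lceil\frac{\ln\lambda-\ln\|g\|_{\mathbf L_\infty}}{\ln(\Omega_gT_d)}\right\rceil\right).$$

*Proof.* These conditions imply (3). If $L\geqslant K+1$, apply Theorem 1. Otherwise $L=K$ and $h=0$, which means $\|g\|_{\mathbf L_\infty}\leqslant\lambda$. Then no sample is altered unless it equals $+\lambda$ exactly, and the step "Removing Aliases", which uses only (3), recovers $g$. The tie at $+\lambda$ is settled in the Appendix. □

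**Remark.** The statement in [1] also assumes a lower bound on $P$ and a Kruskal-rank condition. Neither is needed here. In [1], $h$ is the order of a difference and so is implicitly non-negative. We have written this out, since fewer than $K$ channels cannot suffice in general, as shown next.

**Sharpness.** Suppose that (3) holds and (4) fails. Then $L=K$ and $m=K$ almost everywhere. For $l\in\mathbb I_K$, equation (5) is an invertible Vandermonde system, and only finitely many matrices occur over a period. Solving it and taking real parts, we can prescribe any finitely supported real samples on the $K$ channels. Prescribe the value $2\lambda$ at one instant of the last channel and zero elsewhere. The resulting non-zero signal has $y_n^l=0$ throughout, so (4) cannot be dropped. All its multiples, however small, vanish on the first $K-1$ channels.

The constant $\pi/2$ in (3) cannot be increased. Take $K=2$, $L=3$, an even $P\geqslant4$, $\Omega=\pi/T$ and carriers $\pm\pi/(2T_d)$. Then (4) holds and $\Omega_gT_d=\pi/2+\pi/P$. The signal

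$$g(t)=2\lambda\,\frac{\sin\big(\Omega(t-T_d)\big)}{\Omega(t-T_d)}\,\cos\frac{\pi(t-T_d)}{2T_d}$$

equals $2\lambda$ at $t_0^1$ and vanishes at every other sampling instant, so all its folded samples are zero. Here $\mathsf Q(z)=z^2+1$ for $|\omega|<\pi/T$, and the middle channel drops out of (7). This is the failure that the Gauss–Lucas step excludes.

**Scope.** The proof of Theorem 1 is constructive. For $N=0,1,2,\dots$, fit the right side of (7) in $\mathbf L_2(J)$ by the exponentials with $|n|\leqslant N$. An exact fit occurs at some finite $N$, and by linear independence it gives the true residues. No bound on $\|g\|_{\mathbf L_\infty}$ is required.

This procedure uses the whole record and may be badly conditioned. The finite-difference method of [1] works within each block of $L$ samples and comes with a separate perturbation analysis. Our result replaces only the proof of the exact recovery theorem.

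## 3 Conclusions

Folding and aliasing in delayed multi-channel sampling can both be undone with the polynomial whose zeros mark the active aliases. This gives a short proof of the multiband sampling theorem of [1]. It also shows that, under (3), one channel beyond $K$ suffices for noiseless recovery at any amplitude. How much stability each further channel provides is left open.

## Appendix: Samples Exactly at the Threshold

Since $\mathscr M_\lambda(\lambda)=-\lambda$, a recorded value $-\lambda$ is ambiguous when $\|g\|_{\mathbf L_\infty}=\lambda$. The proof in [1] passes over this tie by treating $\mathscr M_\lambda$ as the identity on $[-\lambda,\lambda]$. Under that convention nothing more is needed. We settle the tie so that Corollary 1 also holds with the half-open convention.

**Proposition 1.** *Let $\Omega_gT_d<1$, $\Omega T\leqslant\pi$ and $L=K$. If $g,\widetilde g\in\mathtt{MB}_\Omega^K$ are bounded in modulus by $\lambda$ and have the same samples (2), then $g=\widetilde g$.*

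One can therefore try the finitely many sign choices and keep the only consistent reconstruction bounded by $\lambda$.

*Proof.* By Theorem 1 we may assume that (4) fails. The bands then have length $2\pi/T$ and disjoint interiors. Hence $K\Omega\leqslant\Omega_g$, and half of the bands lie on each side of zero.

The function $f=(g-\widetilde g)/2\lambda$ has integer samples and $|f|\leqslant1$. Bernstein's inequality, $\|f'\|_{\mathbf L_\infty}\leqslant\Omega_g\|f\|_{\mathbf L_\infty}$, shows that samples $T_d$ apart differ by less than $1$. So $f(t_n^l)=c_n$ for all $l\in\mathbb I_K$, where $c$ is finitely supported. If $c_n\neq0$, then $f$ has an extremum at $nT$. Therefore $\sum_nc_nf'(nT)=0$.

Let $C(\omega)=T\sum_nc_ne^{-\jmath\omega nT}$. Let $\nu_k$ be the point of $\omega+(2\pi/T)\mathbb Z$ in band $k$, and put $z_k=e^{\jmath\nu_kT_d}$. By (5), $\sum_k\widehat f(\nu_k)\mathsf R(z_k)=C(\omega)\mathsf R(1)$ for every polynomial $\mathsf R$ of degree less than $K$. For $s\geqslant0$, apply this to

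$$\mathsf R(z)=\frac1{1+s}-\frac1{z+s}\Big(1-\prod_k\frac{z_k-z}{z_k+s}\Big).$$

Integrating in $s$, with $\log z=\int_0^\infty\big(\frac1{1+s}-\frac1{z+s}\big)ds$, gives

$$\sum_k\jmath\nu_kT_d\,\widehat f(\nu_k)=C(\omega)D(\omega),\qquad D(\omega)=\int_0^\infty\prod_k\frac{z_k-1}{z_k+s}\,\frac{ds}{1+s}.$$

By (5) applied to $f'$, the left side equals $TT_d\sum_nf'(nT)e^{-\jmath\omega nT}$. Parseval's identity now gives $\int_0^{2\pi/T}|C|^2D\,d\omega=0$.

The $k$-th factor in $D$ is non-zero and has argument $\frac\pi2\operatorname{sgn}\nu_k+\psi(\nu_kT_d)$, where $\psi(\theta)=\theta/2-\arg(e^{\jmath\theta}+s)$. The function $\psi$ is odd, and for $|\theta|\leqslant1$,

$$|\psi'(\theta)|=\frac{|s^2-1|}{2(1+2s\cos\theta+s^2)}\leqslant\frac12.$$

The terms $\pm\pi/2$ cancel, and $\sum_k\psi(\omega_kT_d)=0$ by symmetry. Since $|\nu_k-\omega_k|\leqslant\Omega$, the argument of the product is at most $K\Omega T_d/2<1/2$ in modulus. Thus $\operatorname{Re}D>0$ almost everywhere, which forces $C=0$. All samples of $f$ vanish, and the step "Removing Aliases" gives $f=0$. □

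## References

[1] R. Guo, G. Shtendel, and A. Bhandari, "Unlimited sensing for multiband signals: Theory, algorithm and hardware validation," preprint.

[2] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, pp. 37–52, 1967.

[3] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, vol. 3, 1996, pp. 1688–1691.

[4] R. Venkataramani and Y. Bresler, "Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals," *IEEE Trans. Inf. Theory*, vol. 46, no. 6, pp. 2173–2183, 2000.

[5] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Sig. Proc.*, vol. 69, pp. 3827–3839, 2021.

[6] A. Bhandari and F. Krahmer, "On identifiability in unlimited sampling," in *Proc. SampTA*, 2019.

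[7] E. Romanov and O. Ordentlich, "Above the Nyquist rate, modulo folding does not hurt," *IEEE Signal Process. Lett.*, vol. 26, no. 8, pp. 1167–1171, 2019.

[8] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425, 2026.

[9] A. Bhandari, F. Krahmer, and T. Poskitt, "Unlimited sampling from theory to practice: Fourier-Prony recovery and prototype ADC," *IEEE Trans. Sig. Proc.*, vol. 70, pp. 1131–1141, 2022.

[10] E. Azar, S. Mulleti, and Y. C. Eldar, "Robust unlimited sampling beyond modulo," arXiv:2206.14656, 2022.

[11] J. M. Kim and K. H. Kwon, "Recovery of finite missing samples in two-channel oversampling," *Sampl. Theory Signal Image Process.*, vol. 6, no. 2, pp. 185–198, 2007.

[12] V. Del Prete, "Recovery of missing samples in oversampling formulas for band limited functions," arXiv:0811.0149, 2008.

[13] S. Kang, K. H. Kwon, and D. G. Lee, "Recovery of missing samples from oversampled bandpass signals and its stability," *IEICE Trans. Fundamentals*, vol. E96-A, no. 6, 2013.

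[14] F. Marvasti *et al.*, "A unified approach to sparse signal processing," arXiv:0902.1853, 2009.

[15] G. Shtendel and A. Bhandari, "Unlimited sampling of multiband signals: Single-channel acquisition and recovery," *IEEE Signal Process. Lett.*, 2025, arXiv:2510.27110.
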